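# The degree of the invariants that identify a generic weighted graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the polynomial degree needed to identify a generic weighted graph on $n$ vertices up to relabelling is, to within an additive constant, the smallest $d$ for which there are at least $\binom{n+1}{2}$ connected multigraphs with at most $d$ edges.

## 1 Introduction

Permutation-invariant polynomials can tell any two non-isomorphic weighted graphs apart, provided that no limit is put on their degree. How high does the degree have to go for a typical graph? The answer matters for learning in two ways:

- degree is a measure of the expressive power of graph neural networks (Puny et al., 2023), and it is the parameter at which polynomial descriptors of molecules are truncated (Hao et al., 2026);
- if the answer is $d$, then learning the graph from randomly relabelled copies with noise of large variance $\sigma^2$ takes on the order of $\sigma^{2d}$ samples (Abbe et al., 2018; Bandeira et al., 2023).

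The second point is part of the theory of orbit recovery, which leaves $d$ to be worked out for each group action. For weighted graphs, whose invariants were studied by Thiéry (2000), we are not aware of a result that gives even its order of growth. Hordan et al. (2026) prove bounds polynomial in $n$ for the stronger task of separating all weighted graphs. For generic graphs, interpolation in the vertex weights gives $d\le 2n-1$, and the general bound of Blum-Smith and Derksen (2025) is also at least linear in $n$ for this action. The generically separating features of Dym and Gortler (2025) rely on sorting, so they say nothing about degree. Demidovich et al. (2023) identify almost every unweighted graph from its subgraphs on $2\log_2 n+11$ vertices. This amounts to degree $O(\log^2 n)$, but only rules out other unweighted graphs.

In this paper we determine the degree up to an additive constant. A weighted graph has $\binom{n+1}{2}$ parameters, and the invariants of degree at most $d$ are generated by one polynomial for each isomorphism class of connected multigraphs with at most $d$ edges. Identification is impossible until there are as many classes as parameters. We prove that a constant number of further degrees is enough. In particular, the degree is $(2+o(1))\ln n/\ln\ln n$.

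We also prove a result about arbitrary permutation groups. Once the invariants narrow a generic signal down to a finite list, one more degree narrows it down to a single orbit of the group of all permutations that preserve those invariants. For graphs, and for the weights of a neural network, this means unique recovery.

## 2 Weighted graph as a vector of invariants

A weighted graph is a real symmetric $n\times n$ matrix $X$, with vertex weights on the diagonal and edge weights off it. It has $N=\binom{n+1}{2}$ coordinates. A permutation $\pi\in S_n$ relabels it by $(\pi X)_{\pi(u)\pi(v)}=X_{uv}$. An *invariant* is a polynomial in the coordinates that is unchanged by every relabelling.

Our multigraphs may have loops and parallel edges. Each multigraph $H$ gives the invariant

$$
\hom(H,X)=\sum_{f:V(H)\to[n]}\ \prod_{ij\in E(H)}X_{f(i)f(j)},
$$

whose degree is the number of edges of $H$. The sum over the orbit of a monomial is proportional to a sum of this form restricted to injective $f$. By inclusion and exclusion, the polynomials $\hom(H,\cdot)$ with at most $d$ edges therefore span the invariants of degree at most $d$. They are also multiplicative over the components of $H$ (see Lovász, 2012).

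Let $K_d$ be the field generated over $\mathbb C$ by the invariants of degree at most $d$, and let $r(d)$ be its transcendence degree. By the Jacobian criterion, $r(d)$ is the largest rank of the Jacobian of these invariants at a complex point. This rank is attained at almost every real point. We define two thresholds:

- $d_{\rm list}(n)$ is the least $d$ with $r(d)=N$;
- $d_{\rm uniq}(n)$ is the least $d$ such that, for Lebesgue-almost every $X$, every weighted graph with the same invariants of degree at most $d$ is a relabelling of $X$.

If $r(d)<N$, the constant rank theorem shows that almost every $X$ lies on a curve along which all these invariants are constant. Hence $d_{\rm list}\le d_{\rm uniq}$. If $r(d)=N$, every coordinate is algebraic over $K_d$, so almost every $X$ is determined up to a finite list.

## 3 Counting invariants

Let $T(d)$ be the number of isomorphism classes of connected multigraphs with at least one and at most $d$ edges. For instance, $T(1)=2$ counts the loop and the edge. The double loop, the double edge, the path and the edge with a loop bring the total to $T(2)=6$. The field $K_d$ has $T(d)$ generators, so $r(d)\le T(d)$. Thus $d_{\rm list}(n)$ is at least

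$$
d_{\rm count}(n)=\min\Big\{d:\ T(d)\ge \tbinom{n+1}{2}\Big\}.
$$

If the generators were algebraically independent for as long as the number of coordinates allows, this bound would be exact. Counts of finitely many connected graphs are known to be independent when the host graph may be arbitrarily large (Erdős et al., 1979). Here, however, the host has only as many parameters as we need independent invariants, and hidden relations could keep $r(d)$ far below $T(d)$. The following theorem shows that such relations cost at most a constant number of degrees.

**Theorem 1 (Identifying degree).** *There is an absolute constant $C$ such that, for every $n$,*

$$
d_{\rm count}(n)\le d_{\rm list}(n)\le d_{\rm uniq}(n)\le d_{\rm list}(n)+1\le d_{\rm count}(n)+C .
$$

*Moreover, $d_{\rm count}(n)=(2+o(1))\ln n/\ln\ln n$.*

The proof is in Appendix A. It shows that most multigraphs cannot be cut into two large pieces at a few vertices, and uses such multigraphs to raise the rank of the Jacobian one vertex at a time.

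Every connected multigraph with $j+1\ge2$ edges arises by adding an edge to a connected one with $j$ edges, so $T(d+1)=O(d^2)\,T(d)$. A model that uses all connected multigraphs up to degree $d_{\rm uniq}$ therefore has only $n^2(\log n)^{O(1)}$ features.

### 3.1 From a finite list to a single orbit

The definitions of $K_d$ and $r(d)$ make sense for any group $G$ of permutations of coordinates $x_1,\dots,x_N$. Bandeira et al. (2023) test for recovery up to a finite list by computing the rank of a Jacobian, whereas their general test for unique recovery needs Gröbner bases. For permutation groups, the first test nearly decides the second question.

**Theorem 2 (One more degree).** *Let $G\le S_N$ and $d\ge1$, and suppose that $r(d+1)=r(d)$. Let $\widehat G$ be the group of all coordinate permutations that fix every $G$-invariant of degree at most $d+1$. Then $r(d)=N$, and $K_{d+1}$ is the field of all $\widehat G$-invariant rational functions. For almost every $x$, the points that share its invariants of degree at most $d+1$ are exactly those in its $\widehat G$-orbit.*

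The proof, in Appendix B, does not use Theorem 1.

For weighted graphs $\widehat G=G$. A coordinate permutation that fixes $\sum_u X_{uu}$ permutes the diagonal coordinates, say by $\pi$. If it also fixes $\sum_{u\ne v}X_{uu}X_{uv}$, it must send $X_{uv}$ to $X_{\pi(u)\pi(v)}$.

The same holds for the permutations of hidden neurons acting on the parameters of a fully connected network with biases. A permutation in $\widehat G$ preserves each orbit of coordinates, so it permutes the biases within each hidden layer. It also fixes the sum of all products of a hidden neuron's bias with a weight entering or leaving that neuron. A weight is specified by its orbit and the hidden neurons it touches, so the weights must follow the biases. Thus, for every such architecture, the degrees of list recovery and unique recovery differ by at most one.

### 3.2 Sample complexity

Suppose we observe independent samples $\pi X+\sigma Z$, where $\pi$ is uniform in $S_n$ and $Z$ has independent standard Gaussian coordinates. Let $d(X)$ be the least degree at which the invariants determine the orbit of $X$. For fixed $X$ and $\sigma\to\infty$, Bandeira et al. (2023) show that $O(\sigma^{2d(X)})$ samples suffice to estimate the orbit to any fixed accuracy and confidence. They also show that some other orbit cannot be distinguished from it with $o(\sigma^{2d(X)})$ samples.

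Theorem 1 therefore determines the exponent up to an absolute constant. For almost every $X$ the sample complexity is $\Theta(\sigma^{2d(X)})$, where

$$
d_{\rm count}(n)\le d(X)\le d_{\rm count}(n)+C .
$$

The exponent is $(4+o(1))\ln n/\ln\ln n$. The factor hidden in $\Theta$ may depend on $n$, $X$, the accuracy and the confidence.

## 4 Discussion

We have shown that a count of isomorphism classes gives the degree needed to identify a generic weighted graph, up to an additive constant. Our constant is large, and we do not know whether $d_{\rm list}(n)=d_{\rm count}(n)$ for all large $n$. The proof makes use of the vertex weights, and it does not provide an efficient algorithm for recovering the graph from its invariants.

## Appendix A. Proof of Theorem 1

We first show that most multigraphs are hard to cut (Lemma 4) and attach two roots to each of them (Lemma 6). The resulting polynomials span a constant fraction of the dimensions of the space of functions on pairs of vertices (Lemma 7). We then turn them into invariants whose Jacobian has nearly full rank (Lemma 8), and Theorem 2 finishes the argument. Matrices in this appendix may be complex.

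**Theorem 1 (Identifying degree).** *There is an absolute constant $C$ such that, for every $n$,*

$$
d_{\rm count}(n)\le d_{\rm list}(n)\le d_{\rm uniq}(n)\le d_{\rm list}(n)+1\le d_{\rm count}(n)+C .
$$

*Moreover, $d_{\rm count}(n)=(2+o(1))\ln n/\ln\ln n$.*

**Proof.** The first two inequalities were shown in Sections 2 and 3. The third is Theorem 2 applied at $d=d_{\rm list}$, together with $\widehat G=G$. It remains to prove the last inequality and the asymptotic formula.

For a set $Y$ of edges of a multigraph, let $\lambda(Y)$ be the number of vertices touched both by an edge in $Y$ and by an edge outside $Y$. Parallel edges count as distinct elements. The function $\lambda$ is submodular, since the contribution of each vertex is.

**Definition 3 (Solid multigraph).** Given $d$, call an edge set *light* if it has at most $d/100$ elements. A connected multigraph is *solid* if:

1. it has between $d/2$ and $d$ edges, and at most $d/\sqrt{\ln d}$ vertices;
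2. whenever $\lambda(Y)\le4$, either $Y$ or its complement is light.

The first assertion of the next lemma is a known estimate (see, for example, Tahmasebi and Weber, 2026). We include it because its proof also gives the second.

**Lemma 4.** *As $d\to\infty$, we have $\ln T(d)=d\ln d+O(d\ln\ln d)$, and all but $o(T(d))$ of the classes counted by $T(d)$ are solid.*

*Proof.* Let $t(j,k)$ count the classes with $j\le d$ edges and $k\le d+1$ vertices. Put

$$
L=\binom{k+1}2,\qquad \nu=j-k+1,\qquad \mu=\binom{L+\nu-1}{\nu}.
$$

Thus $\mu$ is the number of multisets of $\nu$ edges or loops on $[k]$. Since $d^\nu/\nu!\le e^d$,

$$
\frac{L^\nu}{\nu!}\le\mu\le\frac{(L+d)^\nu}{\nu!}\le e^d\,(L/d+1)^\nu. \tag{1}
$$

There are at most $4^k$ unlabelled trees on $k$ vertices. Fix a labelling of each. Every class is represented by one of these trees together with $\nu$ further edges, so $t(j,k)\le4^k\mu$.

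Conversely, for $k\ge 2$, adding $\nu$ edges to the path $1,2,\dots,k$ gives $\mu$ distinct labelled multigraphs. A class occurs among them at most as often as it has directed Hamilton paths. Such a path is specified by a first vertex and a successor for each vertex. So there are at most $k\prod_v\deg(v)\le k(2d/k)^k$ of them, and

$$
t(j,k)\ge e^{-o(d)}\,\frac{L^\nu}{\nu!}\qquad\text{uniformly for }2\le k\le d/\sqrt{\ln d}. \tag{2}
$$

For large $d$ we have $L/d+1\le d$, so (1) gives $t(j,k)\le d^{\nu}e^{O(d)}$ and $T(d)\le d^de^{O(d)}$. Taking $j=d$ and $k=\lceil d/\ln d\rceil$ in (2) gives $T(d)\ge d^de^{-O(d\ln\ln d)}$. This proves the first assertion.

The classes with $j<d/2$ or $k>d/\sqrt{\ln d}$ number at most $d^de^{-d\sqrt{\ln d}+O(d)}$. Those with $k<d^{3/4}$ have $L/d+1\le\sqrt d$, so they number at most $d^{d/2}e^{O(d)}$. Both quantities are $o(T(d))$.

Fix any remaining pair $(j,k)$, and consider a multigraph that is not solid. Its edges split into two sets, neither light, that touch $k_1$ and $k_2$ vertices with $k_1+k_2\le k+4$. These sets contain $\nu_1$ and $\nu_2$ edges outside a spanning tree, where $\nu_1+\nu_2=\nu$ and $\nu_i\ge d/100-k\ge d/200$. The tree, the two vertex sets and $\nu_1$ can be chosen in $e^{o(d)}$ ways.

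Define $a_i>0$ by $La_i^2=\binom{k_i+1}2+d$. Then $a_i\le(k_i+1+\sqrt{2d})/k$, so $a_1+a_2\le1+o(1)$. The number of choices for the edges outside the tree is at most

$$
\prod_{i=1}^2\frac{(La_i^2)^{\nu_i}}{\nu_i!}
=\frac{L^\nu}{\nu!}\cdot\frac{\Big(\binom{\nu}{\nu_1}a_1^{\nu_1}a_2^{\nu_2}\Big)^2}{\binom\nu{\nu_1}}
\le\frac{L^\nu}{\nu!}\cdot\frac{(a_1+a_2)^{2\nu}}{2^{d/200}} .
$$

By (2), at most a fraction $2^{-d/200}e^{o(d)}$ of the $t(j,k)$ classes are not solid. $\square$

The first assertion gives $d_{\rm count}(n)\ln d_{\rm count}(n)\sim2\ln n$, from which the asymptotic formula in the theorem follows.

**Definition 5 (Pattern).** A *pattern* is a connected loopless multigraph with an ordered pair of distinct roots, considered up to isomorphisms that preserve each root. For a symmetric $m\times m$ matrix $X$ and distinct $u,v\in[m]$, put

$$
Q_F(u,v;X)=\sum_f\prod_{ij\in E(F)}X_{f(i)f(j)},
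$$

where $f$ runs over the injective maps $V(F)\to[m]$ that send the roots to $(u,v)$. Given $D$, let $q(u,v;X)$ be the vector of these values over all patterns with at most $D$ edges. Let $\rho(m,D)$ be the maximum over $X$ of the dimension of the span of the vectors $q(u,v;X)$.

We need roots that cannot be cut off from the bulk of a pattern. We find them with the uncrossing argument familiar from the theory of tangles (Robertson and Seymour, 1991).

**Lemma 6.** *Let $d$ be large and $s=d/100+20$. There is an injective map from classes of solid multigraphs to patterns with the following properties.*

1. *The pattern has between $d/2$ and $d+20$ edges, and at most $d/\sqrt{\ln d}$ vertices other than the roots.*
2. *The roots are not adjacent, and deleting them leaves a connected multigraph.*
3. *If the edges are split into two sets and at most four vertices touch both, then one set has at most $s$ edges and the other touches both roots.*

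*Proof.* Let $H$ be solid. For a set $Z$ of at most five edges, let $\kappa(Z)$ be the minimum of $\lambda(Y)$ over light sets $Y\supseteq Z$.

Suppose $\kappa(Z)\le4$. Take an inclusion-maximal minimiser $Y$ and an edge $e\notin Y$. We claim that $\kappa(Z\cup\{e\})>\kappa(Z)$. Otherwise some light $Y'\supseteq Z\cup\{e\}$ has $\lambda(Y')\le\kappa(Z)$. Since $\lambda(Y\cap Y')\ge\kappa(Z)$, submodularity gives $\lambda(Y\cup Y')\le\kappa(Z)$. The complement of $Y\cup Y'$ has at least $d/2-d/50$ edges, so solidity makes $Y\cup Y'$ light. This contradicts the maximality of $Y$.

Starting from the empty set, we thus find $Z$ with $|Z|\le5$ and $\kappa(Z)\ge5$. Call the endpoints of its edges *anchors*. There are at most ten. Form $F$ by adding two new vertices as roots, joining each root to each anchor, and replacing every loop of $H$ by an edge from its vertex to the first root.

Properties 1 and 2 are immediate. The anchors are the neighbours of the second root, so $H$ can be recovered from $F$.

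For property 3, we view $E(H)$ as a subset of $E(F)$. The given split induces a split of $E(H)$ with $\lambda\le4$. So one of the two sets, say $Y$, has a light intersection with $E(H)$, and $|Y|\le s$.

Suppose that all edges at one of the roots lie in $Y$. Then every anchor touches $Y$. Put $Y'=(Y\cap E(H))\cup Z$. A vertex that touches both $Y'$ and its complement in $H$ also touches both $Y$ and its complement in $F$. Hence $\lambda(Y')\le4$ in $H$. As $|Y'|\le d/100+5$, solidity makes $Y'$ light, which contradicts $\kappa(Z)\ge5$. $\square$

The next lemma is a fourth moment computation of the kind used for orthogonal subgraph statistics (Janson, 1994).

**Lemma 7.** *There is an absolute constant $m_0\ge2$ such that $\rho(m,d_{\rm count}(m)+20)\ge m^2/6$ for all $m\ge m_0$.*

*Proof.* Let $d=d_{\rm count}(m)$, so that $T(d)\ge m^2/2$ and $d\ln d\sim2\ln m$. By Lemma 4, for large $m$ we can take $P=\lceil m^2/3\rceil$ distinct patterns from Lemma 6. Let $e$ and $e'$ range over the $M=\binom m2$ pairs $(u,v)$ with $u<v$.

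Draw the entries of $X$ above the diagonal independently and uniformly from the unit circle. Distinct monomials are then orthonormal. Let $k_F$ be the number of non-root vertices of $F$, and put $\omega_F=\mathbb E|Q_F(e;X)|^2$. This counts the pairs of embeddings of $F$ at $e$ that have the same image as a multigraph. It does not depend on $e$, and

$$
\omega_F\ge(m-2)(m-3)\cdots(m-1-k_F)\ge m^{k_F}/2 .
$$

Consider the Gram matrix

$$
\Gamma_{ee'}=\sum_F\omega_F^{-1}\,Q_F(e;X)\,\overline{Q_F(e';X)} .
$$

Its rank is at most $\rho=\rho(m,d+20)$, and $\mathbb E\operatorname{tr}\Gamma=MP$. With $\|\cdot\|$ the Frobenius norm, the Cauchy–Schwarz inequality gives

$$
(MP)^2\le\mathbb E(\operatorname{tr}\Gamma)^2\le\rho\;\mathbb E\|\Gamma\|^2. \tag{3}
$$

Expanding $\mathbb E\|\Gamma\|^2$ gives a sum over configurations of four embedded copies:

- copy 1 is $F$ rooted at $e$, and copy 2 is $F$ rooted at $e'$;
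- copy 3 is $F'$ rooted at $e$, and copy 4 is $F'$ rooted at $e'$.

A configuration contributes $1/(\omega_F\omega_{F'})$ if copies 1 and 4 together use each pair of vertices as often as copies 2 and 3 together. Otherwise it contributes nothing.

In a contributing configuration, each vertex $w$ of the union lies in $c_w\ge2$ copies. Define the *excess* $\xi=\frac12\sum_w(c_w-2)$. The union has $k_F+k_{F'}+4-\xi$ vertices, so $\xi$ is a non-negative integer.

Given $F$ and $F'$, a configuration is specified by saying which pattern vertices have equal images, and then choosing the images. There are $O(d/\sqrt{\ln d})$ pattern vertices, so the first choice can be made in $e^{O(d\sqrt{\ln d})}=m^{o(1)}$ ways. Hence, for fixed $F$ and $F'$,

$$
\text{the configurations with }\xi\ge i\text{ contribute at most }m^{4-i+o(1)}. \tag{4}
$$

In particular, all configurations with $\xi\ge3$ together contribute at most $P^2m^{1+o(1)}=o(m^6)$.

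Now let $\xi\le2$. The set $B$ of vertices with $c_w\ge3$ has at most four elements. Match the edges of copies 1 and 4 bijectively with the edges of copies 2 and 3, so that matched edges have the same endpoints. This splits the edges of each copy into two sets, according to the copy they are matched into. A vertex that touches both sets lies in $B$.

By properties 1 and 3, exactly one of the two sets has more than $s$ edges, and this set touches both roots. Call the copy it is matched into the *partner*. Matched sets have equal sizes, so partnership is mutual. There are two cases.

*Case 1: the partners are $\{1,3\}$ and $\{2,4\}$.* Then $F'$ arises from $F$ by deleting at most $s$ edges, adding at most $s$ edges, possibly with new endpoints, and discarding isolated vertices. Fewer than $d$ vertices are involved. So for each $F$ there are at most $(d+21)^s d^{2s}\le m^{1/2}$ possible patterns $F'$. By (4), the configurations in this case with $\xi\ge1$ contribute at most $Pm^{1/2}m^{3+o(1)}=o(m^6)$.

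If $\xi=0$, then $B$ is empty. By connectedness, each copy is matched entirely into its partner. Thus $F=F'$, copies 1 and 3 have the same image, and so do copies 2 and 4. For given $F,e,e'$ there are at most $\omega_F^2$ such configurations. Their total contribution is at most $PM^2$.

*Case 2: the partners are $\{1,2\}$ and $\{3,4\}$.* The roots of each copy also lie in its partner, so every vertex of $e$ and $e'$ lies in all four copies. Since $\xi\le2$, we have $e=e'$, and $B$ consists of the two roots. By property 2, each copy is again matched entirely into its partner. For given $F,F',e$ there are at most $\omega_F\omega_{F'}$ such configurations. Their total contribution is at most $P^2M$.

Altogether $\mathbb E\|\Gamma\|^2\le PM(M+P)+o(m^6)$. By (3),

$$
\rho\ge(1-o(1))\frac{MP}{M+P}=\Big(\frac15-o(1)\Big)m^2. \qquad\square
$$

**Lemma 8.** *For graphs on $n$ vertices, $r(d_{\rm count}(n)+662)\ge N-\binom{m_0+1}2$.*

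*Proof.* We may assume $n>m_0$. Let $D=d_{\rm count}(n)+20$. Since $d_{\rm count}$ is non-decreasing, Lemma 7 gives $\rho(m,D)\ge m^2/6$ for $m_0\le m\le n$.

*The invariants.* Split $A=\{1,\dots,72\}$ into three sets $A_1,A_2,A_3$ of 24 elements each. For $\tau\in A$, interpolation gives univariate polynomials as follows:

- $p_\tau$ has degree at most 143 and vanishes on $A$, and its derivative is $1$ at $\tau$ and $0$ on the rest of $A$;
- $\ell_\tau$ has degree at most 72, equals $1$ at $\tau$, and vanishes at $0$ and on the rest of $A$;
- $h_\tau$ has degree at most 71, and on $A$ it is the indicator of $A_2$ if $\tau\in A_1$, and the indicator of $A_1$ otherwise.

Write $X-w$ for $X$ with vertex $w$ deleted. For every pattern $F$ with at most $D$ edges, and for matrices of any size, define

$$
\begin{aligned}
I_{0,\tau,F}(X)&=\sum_{w,u,v}p_\tau(X_{ww}^2X_{wu})\,h_\tau(X_{ww}^2X_{wv})\,Q_F(u,v;X-w), &&\tau\in A,\\
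I_{1,\tau,F}(X)&=\sum_{w,u,v}X_{ww}^{-1}\,\ell_\tau(X_{ww}^2X_{wu})\,h_\tau(X_{ww}^2X_{wv})\,Q_F(u,v;X-w), &&\tau\in A_2,
\end{aligned}
$$

where $w,u,v$ are distinct. The second expression is a polynomial because $\ell_\tau(0)=0$. All of these are invariants of degree at most $D+3(143+71)=D+642$.

Let $R_m$ be the largest rank of their Jacobian on $m\times m$ matrices. We will prove that

$$
R_{m+1}\ge R_m+m+1\qquad(m_0\le m<n). \tag{5}
$$

Summing (5) over $m$ proves the lemma.

The rows of the Jacobian fall into *blocks* $\beta=(i,\tau)$, each indexed by the patterns. For an $m\times m$ matrix $X$, let $W$ be the column space of the Jacobian at $X$. Let $z_\beta(u,v)$ be the vector that equals $q(u,v;X)$ in block $\beta$ and is zero elsewhere.

*Adding a vertex.* For $y\in\mathbb C^m$ and $\eta\ne0$, extend $X$ to $X^+$ by a vertex $*$ with

$$
X^+_{**}=1/\eta,\qquad X^+_{*u}=\eta^2y_u .
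$$

Patterns are loopless and their embeddings are injective, so the terms with $w\ne*$ do not involve $X^+_{**}$. Patterns have no isolated vertices, so each of these terms whose embedding uses $*$ is divisible by $\eta^2$. Therefore

$$
\begin{aligned}
I_{0,\tau,F}(X^+)&=I_{0,\tau,F}(X)+\sum_{u\ne v}p_\tau(y_u)h_\tau(y_v)Q_F(u,v;X)+\eta^2(\cdots),\\
I_{1,\tau,F}(X^+)&=I_{1,\tau,F}(X)+\eta\sum_{u\ne v}\ell_\tau(y_u)h_\tau(y_v)Q_F(u,v;X)+\eta^2(\cdots),
\end{aligned}
$$

where the omitted factors are polynomials in $(X,y,\eta)$.

The right-hand sides make sense at $\eta=0$. If their Jacobian in $(X,y,\eta)$ has a certain rank there, it has at least that rank for small $\eta\neq0$. By the chain rule, this rank is a lower bound on $R_{m+1}$.

Take $\eta=0$, $y_1\in A_1$, $y_2\in A_2$ and $y_3,\dots,y_m\in A_3$. Since $p_\tau$ vanishes on $A$, the columns for the entries of $X$ span $W$. The other $m+1$ columns are

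$$
\begin{aligned}
&z_{(0,y_1)}(1,2)&&\text{for }y_1,\\
&z_{(0,y_u)}(u,1)&&\text{for }y_u,\ 2\le u\le m,\\
&z_{(1,y_2)}(2,1)&&\text{for }\eta .
\end{aligned}\tag{6}
$$

It suffices to choose $X$ with $\dim W=R_m$, and $y$ such that the vectors (6) are independent modulo $W$.

*Choosing $X$.* For each set of triples $(\beta,u,v)$, consider the dimension of the space spanned by $W$ and the corresponding vectors $z_\beta(u,v)$. Each of these finitely many dimensions is maximal on a non-empty Zariski open set. Choose $X$ at which all are maximal. In particular, $\dim W=R_m$.

Relabelling $X$ by $\pi$ leaves $W$ unchanged, and $q(\pi u,\pi v;\pi X)=q(u,v;X)$. So the maximal dimensions, and hence those at our $X$, are unchanged when a permutation of $[m]$ is applied to a set of triples. We also take $X$ in the open set where the vectors $q(u,v;X)$ span a space of dimension $\rho=\rho(m,D)$.

*Choosing $y$.* Let $U_\beta$ be the span of the vectors $z_\beta(u,v)$. These spaces have dimension $\rho$, and their sum is direct. Order the blocks arbitrarily, and put

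$$
W_\beta=W+\sum_{\beta'<\beta}U_{\beta'},\qquad \rho_\beta=\dim(U_\beta+W_\beta)-\dim W_\beta .
$$

Then $\rho_\beta\le\rho$, and telescoping gives $\sum_\beta(\rho-\rho_\beta)\le\dim W\le m^2$. Call a block *good* if $\rho_\beta\ge\rho/2$. Since $\rho/2\ge m^2/12$, at most eleven blocks are not good.

In a good block the vectors $z_\beta(u,v)$ have rank at least $m^2/12$ modulo $W_\beta$. Hence, for some $v$, there are $\lceil m/12\rceil$ values of $u$ that give independent vectors modulo $W_\beta$. The symmetry just noted extends this to every vertex $v$ and every set $S\subseteq[m]\setminus\{v\}$ with $|S|\le\lceil m/12\rceil$:

$$
\{z_\beta(u,v):u\in S\}\ \text{ is independent modulo }W_\beta. \tag{7}
$$

Each of $A_1,A_2,A_3$ contains at least 13 values $\tau$ for which all blocks $(i,\tau)$ are good. Choose the coordinates of $y$ among these values, using no value more than $\lceil m/12\rceil$ times. The vectors (6) that lie in any one block then form a set of the kind in (7).

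A non-trivial linear relation among the vectors (6) modulo $W$ would contradict (7) in the last block that it involves. This proves (5). $\square$

By Theorem 2, $r(d+1)\ge r(d)+1$ whenever $d\ge1$ and $r(d)<N$. Lemma 8 therefore gives

$$
d_{\rm list}(n)\le d_{\rm count}(n)+662+\binom{m_0+1}2 ,
$$

and the theorem holds with $C=663+\binom{m_0+1}2$. $\blacksquare$

## Appendix B. Proof of Theorem 2

The proof shows that $K_{d+1}$ is closed under a derivation that raises degrees by one. Closure under a different operator, the Laplacian, was used by Mendes and Radeschi (2020) to characterise algebras of invariants.

**Theorem 2 (One more degree).** *Let $G\le S_N$ and $d\ge1$, and suppose that $r(d+1)=r(d)$. Let $\widehat G$ be the group of all coordinate permutations that fix every $G$-invariant of degree at most $d+1$. Then $r(d)=N$, and $K_{d+1}$ is the field of all $\widehat G$-invariant rational functions. For almost every $x$, the points that share its invariants of degree at most $d+1$ are exactly those in its $\widehat G$-orbit.*

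**Proof.** Consider the derivation

$$
\delta=\sum_{i=1}^N x_i^2\,\frac{\partial}{\partial x_i}
$$

of $\mathbb C(x)=\mathbb C(x_1,\dots,x_N)$. It commutes with coordinate permutations and raises the degree of a polynomial by at most one. By the product and quotient rules, $\delta K_d\subseteq K_{d+1}$.

The hypothesis says that $K_{d+1}$ is algebraic over $K_d$. Let $z\in K_{d+1}$ have minimal polynomial $\sum_j a_jt^j$ over $K_d$. Applying $\delta$ to $\sum_ja_jz^j=0$ gives

$$
\delta z=-\frac{\sum_j(\delta a_j)z^j}{\sum_j j\,a_jz^{j-1}} .
$$

The denominator is non-zero because the characteristic is zero. The right-hand side lies in $K_{d+1}$, so $\delta K_{d+1}\subseteq K_{d+1}$.

Now $\sum_ix_i\in K_{d+1}$, and $\delta\sum_ix_i^j=j\sum_ix_i^{j+1}$. Hence $K_{d+1}$ contains every power sum, and so contains the field $\mathbb C(x)^{S_N}$ of symmetric rational functions. In particular, $r(d)=r(d+1)=N$.

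The extension $\mathbb C(x)/\mathbb C(x)^{S_N}$ is Galois with group $S_N$. By the Galois correspondence, the intermediate field $K_{d+1}$ is the fixed field of the subgroup that fixes it pointwise. That subgroup is $\widehat G$.

Finally, let $f_1,\dots,f_k$ generate the ring of $\widehat G$-invariant polynomials. As $\widehat G$ is finite, they separate its orbits. We can write $b_if_i=c_i$, where $b_i\ne0$ and $c_i$ are polynomials in the $G$-invariants of degree at most $d+1$. Almost every $x$ has $b_i(x)\neq0$ for all $i$.

If $x'$ shares the invariants of such an $x$, then $b_i(x')=b_i(x)$ and $c_i(x')=c_i(x)$. So $f_i(x')=f_i(x)$ for every $i$, and $x'$ lies in the $\widehat G$-orbit of $x$. The converse holds by the definition of $\widehat G$. $\blacksquare$
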